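# Component-dependent weights: Acceleration at every fixed size and its limits for large sparse systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Component averaging (CAV) grew out of a scheme in which each component of the iterate combines the orthogonal projections with its own weights. We ask how fast that scheme can be when the weights are constant during the iteration but are chosen with full knowledge of the matrix. Let $\kappa$ be the condition number of the row-normalized matrix. For systems of any given size and any sparsity pattern, suitable positive weights halve the error in $O(\kappa)$ iterations, whereas CAV needs order $\kappa^2$. If the nonzero elements are bounded away from zero, these weights can sum to one in each column and be arbitrarily close to uniform. The constant depends on the size, and the proof is not constructive. Computable weights with explicit bounds are given for two classes of matrices. The acceleration cannot be uniform in the size: there are very large 0–1 matrices, with at most three nonzero elements per row and four per column, on which all fixed nonnegative weights need order $\kappa^2$ iterations. On these matrices CAV is optimal among such weights up to an absolute constant factor.

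*Keywords:* Component averaging; Component-dependent weights; Condition number; Unmatched backprojector; Sparse systems

## 1. Introduction and motivation

Simultaneous projection methods are a standard tool for sparse linear systems $Ax=b$, notably in image reconstruction. We assume that $A=(a^i_j)$ is a real $m\times n$ matrix whose rows $a^i$ have unit Euclidean norm and whose columns are nonzero. Let $s_j$ be the number of nonzero elements in column $j$, and let $s=\max_j s_j$. Let $\sigma$ be the smallest positive singular value of $A$, and let $\kappa=\|A\|_2/\sigma$.

Cimmino's method [7] attaches one weight to each hyperplane. Censor, Gordon and Gordon [4, Eq. (1.11)] considered letting the weight depend on the component as well. We study their scheme with fixed weights $w_{ij}\ge0$ and a fixed relaxation parameter $\lambda>0$.

**Algorithm 1.1** (*Component-dependent weights*).

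*Initialization:* Choose any $x^0\in\mathbb R^n$.

*Iterative step:* For $j=1,\dots,n$, set
$$x_j^{k+1}=x_j^k+\lambda\sum_{i=1}^m w_{ij}\,\bigl(b_i-\langle a^i,x^k\rangle\bigr)\,a^i_j. \tag{1.1}$$

To obtain a convergence proof, the authors of [4] replaced the orthogonal projections by oblique ones. Every member of their resulting family has the form
$$x^{k+1}=x^k+\lambda A^{\mathrm T}D(b-Ax^k) \tag{1.2}$$
with a positive diagonal matrix $D$. CAV is the choice $d_i^{-1}=\sum_j s_j(a^i_j)^2$. Convergence of (1.1) with $w_{ij}=w_i/s_j$ was established later, under the name DROP [3]. Cegielski and Censor [2] allow general weights, but under a componentwise hypothesis that projections onto general hyperplanes do not satisfy.

In Cimmino's method, CAV and DROP, the weight is a row factor times a column factor. These methods therefore solve diagonally scaled normal equations, and their rate is governed by the square of a condition number. The same is true of optimized diagonal scalings [13]. We ask whether the remaining freedom in (1.1) can remove this square.

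A small example suggests that it can. Take $a^1=(\alpha,\beta)$ and $a^2=(\beta,\alpha)$ with $\alpha>\beta>0$. The singular values are $\sigma_1=\alpha+\beta$ and $\sigma=\alpha-\beta$. Let $\lambda=1$, $w_{11}=w_{22}=(1+t)/2$ and $w_{12}=w_{21}=(1-t)/2$. The iteration matrix has eigenvalues
$$\tfrac12(\sigma^2-t\sigma\sigma_1)\quad\text{and}\quad 1-\tfrac12(\sigma^2+t\sigma\sigma_1).$$
For $t=0$ all three classical methods coincide, and with $\sigma=10^{-4}$ they need about $1.4\cdot10^8$ iterations to halve the error. With $t=0.1$, about $10^5$ iterations suffice.

We show that the general answer depends on whether the size of the system is held fixed.

1. For given $m$ and $n$, every matrix admits weights with convergence factor $1-c/\kappa$, where $c=c(m,n)>0$ (Theorem 3.1). If the nonzero elements are bounded away from zero, an arbitrarily small change of the weights $1/s_j$ suffices, with $c$ depending also on that bound and on the permitted change.
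2. Computable weights with explicit bounds exist for full column rank matrices that have no zero elements, or whose rows have at most one positive and one negative element (Section 4).
3. There are 0–1 matrices with at most three nonzero elements per row and $s\le4$ on which all fixed nonnegative weights need order $\kappa^2$ iterations to halve the Euclidean error (Theorem 5.2). Their size is at least exponential in $\kappa^2$.

The closest earlier work concerns unmatched backprojectors, in which $A^{\mathrm T}$ is replaced by another matrix [10,11,14,18]. It provides convergence conditions and perturbation bounds for a given replacement. We are not aware of a result on the best replacement with the sign pattern of $A^{\mathrm T}$, which is what (1.1) allows.

Chebyshev and conjugate gradient methods attain $O(\kappa)$ iterations by using memory or varying parameters, and this order is optimal for matrix–vector algorithms [9]. Our results concern the stationary scheme (1.1), which uses neither. The lower bound is larger than that of [9], and it allows weights that depend on all of $A$.

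Section 2 fixes notation and records the benchmarks. Sections 3 and 4 construct the fast weights, and Section 5 proves the lower bound.

## 2. Fixed weights and their iteration matrices

Let $B$ be the $n\times m$ matrix with $B_{ji}=w_{ij}a^i_j$. The iteration matrix of (1.1) is $T=I-\lambda BA$. Unmarked norms are Euclidean or spectral. With $S=\operatorname{diag}(s_1,\dots,s_n)$, put $\|x\|_S^2=\langle x,Sx\rangle$.

Since $\langle a^i,x\rangle^2\le\sum_{j:\,a^i_j\ne0}x_j^2$, we have
$$\|AS^{-1/2}\|\le1,\qquad 1/\sigma\le\kappa\le\sqrt s/\sigma. \tag{2.1}$$

**Definition 2.1.** For $A$ of full column rank, the *halving time* $N$ is the least $k$ with $\|T^k\|<1/2$. If there is no such $k$, then $N=\infty$.

**Proposition 2.1.** *Let $A$ have full column rank.*

(a) *Every method (1.2) has $N\ge1/(4\sigma^2)$. The weights $w_{ij}=1/s_j$ give $N\ge1/(4s\sigma^2)$. Both bounds hold for every $\lambda$.*

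(b) *CAV with $\lambda=1$ has $\|T\|\le1-\sigma^2/s$.*

(c) *If $\sum_iw_{ij}=1$ for all $j$, and $\|T^l\|\le K$ for all $l\ge0$, then $N\ge1/(2\lambda K\sigma)$.*

**Proof.** (a) Suppose $N<\infty$. For (1.2) this forces $\lambda A^{\mathrm T}DA\preceq2I$, hence $\lambda d_i\le2$. Thus $T$ has an eigenvalue $1-\mu$ with $0<\mu\le2\sigma^2$, and $\|T^k\|\ge1-k\mu$. For the weights $1/s_j$, the bound $\|AS^{-1/2}\|^2\ge1/s$ forces $\lambda\le2s$, and the same argument applies with $\mu\le2s\sigma^2$.

(b) The Cauchy–Schwarz inequality gives $d_i\langle a^i,x\rangle^2\le\sum_{j:\,a^i_j\ne0}x_j^2/s_j$. Hence $A^{\mathrm T}DA\preceq I$. Also $d_i\ge1/s$.

(c) By convexity, $\|By\|^2\le\sum_{i,j}w_{ij}(a^i_j)^2y_i^2\le\|y\|^2$. If $v$ is a unit vector with $\|Av\|=\sigma$, then $v-T^kv=\lambda\sum_{l<k}T^lBAv$ has norm at most $\lambda kK\sigma$. □

## 3. Acceleration for systems of a given size

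The idea is to backproject with a different matrix that has the same signs as $A$ and nearly the same singular vectors. The singular values of the two matrices need not be close, provided that they are ordered in the same way. The lemma below exploits this grading, as does the stabilization theorem of Fisher and Fuller [12].

Call a diagonal matrix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ *ordered* if $1\ge\sigma_1\ge\dots\ge\sigma_r>0$.

**Lemma 3.1.** *For every $r$ and $\eta>0$ there is a $\delta\in(0,1)$ with the following property. Let $\hat A=U\Sigma V^{\mathrm T}$ and $\hat B=Y\Sigma'X^{\mathrm T}$, where $U$ and $V$ have $r$ orthonormal columns, $\Sigma$ and $\Sigma'$ are ordered, and $\|X-U\|,\|Y-V\|\le\delta$. Then, for all $y$ in the range of $Y$ and all $k\ge0$,*
$$\|(I-\hat B\hat A)^ky\|\le(1+\eta)\,q^k\|y\|,\qquad q=1-\tfrac12\sigma_r\sigma'_r. \tag{3.1}$$

**Proof.** Write $o(1)$ for quantities that tend to zero with $\delta$, uniformly in $\Sigma$ and $\Sigma'$. We have $\hat B\hat AY=YM$, where
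$$M=\Sigma'E\Sigma F,\qquad E=X^{\mathrm T}U=I+o(1),\qquad F=V^{\mathrm T}Y=I+o(1).$$
For small $\delta$, Gaussian elimination gives $E=LR$, with $L=I+o(1)$ lower triangular and $R=I+o(1)$ upper triangular. Put
$$L'=\Sigma'L\Sigma'^{-1},\qquad R'=\Sigma^{-1}R\Sigma,\qquad \Lambda=\Sigma'\Sigma.$$
Because $\Sigma$ and $\Sigma'$ are ordered, these two similarities do not increase the modulus of any element. So $L'$ and $R'$ are also $I+o(1)$. Now $M=L'\Lambda R'F$, and therefore
$$L'^{-1}ML'=\Lambda H,\qquad H=R'FL'=I+o(1).$$

Take $\delta$ so small that $\|H-I\|_1\le1/2$ and $\|H-I\|_\infty\le1/2$. Row $l$ of $I-\Lambda H$ has absolute sum at most $1-\Lambda_{ll}/2\le q$. Hence $\|I-\Lambda H\|_\infty\le q$, and in the same way $\|I-H\Lambda\|_1\le q$. Since $I-\Lambda H=H^{-1}(I-H\Lambda)H$, it follows that
$$\|(I-\Lambda H)^k\|^2\le\|(I-\Lambda H)^k\|_1\,\|(I-\Lambda H)^k\|_\infty\le\|H^{-1}\|_1\|H\|_1\,q^{2k}.$$
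Thus $\|(I-M)^k\|\le(1+o(1))q^k$, uniformly in $k$. Finally, $\|Yz\|=(1+o(1))\|z\|$ for all $z$. □

The next theorem requires neither full rank nor consistency.

**Theorem 3.1.** *For all $m,n$ and $\eta\in(0,1)$ there is a $c>0$ such that every $m\times n$ matrix $A$ with unit rows and nonzero columns has weights with the following properties. They satisfy $w_{ij}>0$ exactly when $a^i_j\ne0$. For every $b$ and $x^0$, Algorithm 1.1 with $\lambda=1$ converges to a point $x^*$, and*
$$\|x^k-x^*\|_S\le(1+\eta)(1-c/\kappa)^k\,\|x^0-x^*\|_S, \tag{3.2}$$
$$\|b-Ax^*\|\le(1+\eta)\min_x\|b-Ax\|. \tag{3.3}$$
*If all nonzero elements of $A$ have modulus at least $\theta>0$, one can require in addition that*
$$\sum_iw_{ij}=1,\qquad |s_jw_{ij}-1|\le\eta\quad\text{whenever }a^i_j\ne0. \tag{3.4}$$
*In that case $c$ depends also on $\theta$.*

**Proof.** For each $A$, fix a compact singular value decomposition $\hat A=AS^{-1/2}=U\Sigma V^{\mathrm T}$. By (2.1), we may take $\Sigma$ ordered. Choose $\delta$ as in Lemma 3.1 for all ranks $r\le n$, and such that $(1-\delta^2)^{-1/2}\le1+\eta$. Let $0<\delta'\le\delta$.

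The triples $(A,U,V)$ range over a bounded set. We can therefore divide the matrices into finitely many classes so that, within a class:

- the rank and the sign pattern, including zeros, are constant;
- the matrices $A$, the factors $U$ and the factors $V$ each differ by at most $\delta'$ in norm.

Choose one representative from each nonempty class. Let $\mu>0$ be the smallest diagonal element of the factors $\Sigma$ of these finitely many representatives.

Given $A$, let $A'$ be its representative, with $A'S^{-1/2}=U'\Sigma'V'^{\mathrm T}$. For $a^i_j\ne0$, put
$$t_{ij}=(A')_{ij}/a^i_j>0,\qquad w_{ij}=t_{ij}/s_j.$$
Then $B=S^{-1}A'^{\mathrm T}$. In the variable $\hat x=S^{1/2}x$, the iteration becomes
$$\hat x^{k+1}=\hat x^k+\hat B(b-\hat A\hat x^k),\qquad \hat B=V'\Sigma'U'^{\mathrm T}.$$
Lemma 3.1 applies with $Y=V'$ and $X=U'$.

The matrix $M$ in the proof of that lemma is invertible, because $(I-M)^k\to0$. The point
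$$\hat x^*=\hat x^0+YM^{-1}\Sigma'X^{\mathrm T}(b-\hat A\hat x^0)$$
is a fixed point of the iteration, and $\hat x^0-\hat x^*$ lies in the range of $Y$. Moreover, $\hat A\hat A^{\mathrm T}\succeq AA^{\mathrm T}/m$ gives $\sigma_r\ge\sigma/\sqrt m\ge1/(\kappa\sqrt m)$. Hence (3.1) yields (3.2) with $c=\mu/(2\sqrt m)$.

The residual $e=b-Ax^*$ satisfies $X^{\mathrm T}e=0$, so $\|U^{\mathrm T}e\|\le\delta\|e\|$. Since $\|e\|^2=\|U^{\mathrm T}e\|^2+\min_x\|b-Ax\|^2$, we obtain (3.3).

Under the last hypothesis, $|t_{ij}-1|\le\delta'/\theta$. Use instead $w_{ij}=t_{ij}/\sum_lt_{lj}$, where the sum runs over the nonzero elements of column $j$. This replaces $Y$ by $\Delta V'$, where $\Delta$ is diagonal with $\Delta_{jj}=s_j/\sum_lt_{lj}$. If $\delta'$ is small enough in terms of $\delta$, $\eta$ and $\theta$, then $\|\Delta V'-V\|\le\delta$ and (3.4) holds. The rest of the argument is unchanged. □

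Fix $m$, $n$, $\eta$ and $\theta$. For every full column rank matrix covered by (3.4), Theorem 3.1 and Proposition 2.1(c) show that these weights have halving time of exact order $\kappa$. By Proposition 2.1(a), no choice of oblique projections and fixed relaxation in the family of [4] does better than order $\kappa^2$.

**Remark 3.1.** The factor $1+\eta$ in (3.2) cannot be replaced by $1$, so a proof by one-step contraction is impossible. Take $a^1=(\epsilon,-\beta)$ and $a^2=(0,1)$, where $\beta=\sqrt{1-\epsilon^2}$. Then $\sigma\ge\epsilon/\sqrt2$. For all weights, $T$ leaves the first component of $v=(\beta,\epsilon)$ unchanged. Hence $\|Tv\|_S^2\ge(1-2\epsilon^2)\|v\|_S^2$.

## 4. Two classes with explicit constants

The proof of Theorem 3.1 gives no usable value of $c$. For the following two classes the weights can be computed. They are not normalized to sum to one.

**Proposition 4.1.** *Let $A=U\Sigma V^{\mathrm T}$ be a compact singular value decomposition of a matrix of full column rank with $|a^i_j|\ge\theta>0$ for all $i,j$. Then $\lambda=1$ and*
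$$w_{ij}=\frac1m\Bigl(1+\frac{\theta\,(UV^{\mathrm T})_{ij}}{2a^i_j}\Bigr)$$
*give $\|T\|\le1-\theta\sigma/(2m)$, and the iterates converge to the least-squares solution.*

**Proof.** The weights are positive because $|(UV^{\mathrm T})_{ij}|\le1$. We have $B=V(\Sigma+\tfrac\theta2I)U^{\mathrm T}/m$, so $BA=V(\Sigma^2+\tfrac\theta2\Sigma)V^{\mathrm T}/m$. Since $\|A\|^2\le m$, the eigenvalues of $BA$ lie between $\theta\sigma/(2m)\le1/2$ and $3/2$. A fixed point satisfies $U^{\mathrm T}(b-Ax)=0$. □

The second class contains the equations $\alpha x_j-\beta x_{j'}=b_i$, with $\alpha,\beta\ge0$, that arise in networks with gains. The gain below resembles the square-root speedup of lifted Markov chains [5], but no variables are added.

**Proposition 4.2.** *Let $A$ have full column rank, with at most one positive and at most one negative element in each row. Put $\gamma=\sigma/(2\sqrt s)$. Linear programming yields nonnegative weights such that, with $\lambda=1$,*
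$$\|T^k\|^2\le\gamma^{-1}(1-\gamma)^k.$$
*For bounded $s$, this gives $N=O(\kappa\log2\kappa)$, independently of $m$ and $n$.*

**Proof.** For $a^i_j\ne0$, write $\langle a^i,x\rangle=a^i_j(x_j-g_{ij}x_{j'})$. Here $j'$ is the other column of row $i$ and $g_{ij}\ge0$, with $g_{ij}=0$ if there is no other column. Consider the polytope
$$1\le\pi_j\le1/\gamma,\qquad \phi_{ij}\ge0,\qquad \sum_i\phi_{ij}\le\pi_j.$$
We seek a point in it such that, for all $f\ge0$,
$$\Psi(\pi,\phi;f)=\sum_{i,j}\phi_{ij}(f_j-g_{ij}^2f_{j'})-\gamma\sum_j\pi_jf_j\ge0. \tag{4.1}$$
This amounts to $n$ linear inequalities.

Given such a point, set $w_{ij}=\phi_{ij}/(\pi_j(a^i_j)^2)$. Then $(Tx)_j$ is a convex combination of $x_j$ and the numbers $g_{ij}x_{j'}$. Convexity of the square and (4.1), with $f_j=x_j^2$, give $\sum_j\pi_j(Tx)_j^2\le(1-\gamma)\sum_j\pi_jx_j^2$. This implies the claim.

By the minimax theorem and continuity, it suffices to satisfy (4.1) separately for each $f>0$. Put $x_j=\sqrt{f_j}$, and define $t_j\in[0,1]$ by
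$$t_jf_j=\max\{0,\ \max_i(f_j-g_{ij}^2f_{j'})\}.$$
Every row has a column $j$ with $x_j\ge g_{ij}x_{j'}$, and for this column $|\langle a^i,x\rangle|\le x_j-g_{ij}x_{j'}\le t_jx_j$. Hence $\sum_jt_j^2f_j\ge\|Ax\|^2/s\ge4\gamma^2\sum_jf_j$. Since $t^2\le\gamma^2+2(t-\gamma)^+$ on $[0,1]$, we get
$$\sum_j(t_j-\gamma)^+f_j\ge\tfrac32\gamma^2\sum_jf_j.$$
If $t_j>\gamma$, take $\pi_j=1/\gamma$ and put all of $\pi_j$ on a maximizing row. Otherwise take $\pi_j=1$ and $\phi_{ij}=0$. Then $\Psi\ge(\tfrac32\gamma-\gamma)\sum_jf_j\ge0$. □

## 5. A lower bound for large sparse systems

For dense matrices it is easy to see that $c$ must depend on the size. Let $J$ denote an all-ones matrix, and let $H$ be the $n\times n$ Kronecker power of the $4\times4$ matrix $J-2I$. The matrix $2J+H$ has elements $1$ and $3$, rows of equal norm, and $\kappa=2\sqrt n+1$.

For any nonnegative weights, $M=\lambda BA$ satisfies $d_j\le M_{jl}\le3d_j$ for some numbers $d_j\ge0$. The Perron root of $M$ is at least $\sum_jd_j$, and convergence requires it to be at most $2$. So $\operatorname{tr}M\le6$, and $T$ has spectral radius at least $1-6/n$.

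That argument relies on rows with about $\kappa^2$ nonzero elements. We now obtain the same exponent with three.

**Definition 5.1.** Let $A_0$ be an $n\times n$ 0–1 matrix with three ones in every row and column, such that $\|A_0x\|^2\le8\|x\|^2$ whenever $\sum_jx_j=0$. A *pinned system* is a matrix $A$ obtained by appending $p$ distinct rows $e_j^{\mathrm T}$, called *pins*, to $A_0$. Its graph $\Gamma$ joins row $i$ to column $j$ when $a^i_j=1$.

The graph $\Gamma$ is connected. Morgenstern [16] constructed cubic Ramanujan graphs of arbitrarily large girth. These supply matrices $A_0$ for which $\Gamma$ has arbitrarily large girth.

In this section we absorb $\lambda$ and the row normalization into the weights, so that $B_{ji}=w_{ij}$ on the edges of $\Gamma$. In Sections 5.1–5.3 we assume, for some $k\ge1$, that
$$\|T^k\|<1/2,\qquad \operatorname{girth}(\Gamma)>128k. \tag{5.1}$$
By continuity, we may also assume that every edge has positive weight.

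### 5.1. Passage to a tree

Lift $A$ and the weights to the universal covering tree of $\Gamma$. We keep the letters $A$, $B$ and $T$ for the resulting bounded operators on $\ell_2$, and write $T_\Gamma$ for the original iteration matrix. An object on the tree is *periodic* if it is invariant under deck transformations. Periodic functions of vertices or edges descend to $\Gamma$.

The first lemma is an instance of operator norm localization [6].

**Lemma 5.1.** *On the tree, $\|T^k\|\le2/3$.*

**Proof.** The elements of $T^k$ vanish between columns at distance greater than $2k$. Root the tree and cut it into bands of $4k$ consecutive depths. Given $f\in\ell_2$, some residue class of bands modulo $16$ carries a part $f''$ of $f$ with $\|f''\|\le\|f\|/4$.

The remainder $f'$ is supported on slabs of at most $60k$ consecutive depths. In a slab starting at depth $d$, group the vertices by their ancestor at depth $\max(d-2k,0)$. This splits $f'$ into pieces $f_\alpha$ whose supports are more than $4k$ apart. The vectors $T^kf_\alpha$ therefore have disjoint supports.

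Both $f_\alpha$ and $T^kf_\alpha$ are supported in one ball of radius $64k$, on which the covering map is injective by (5.1). Summation over fibres intertwines $T$ with $T_\Gamma$. Hence $\|T^kf_\alpha\|\le\|f_\alpha\|/2$. It follows that $\|T^kf\|\le\frac12\|f\|+\frac14\|T^k\|\|f\|$, which proves the lemma. □

Let $\tilde A$ have elements $\tilde a_{ij}=\sqrt{w_{ij}}$ on the edges of the tree, and put $\tilde T=I-\tilde A^{\mathrm T}\tilde A$. Since a tree has no cycles, there are positive numbers $u_i$ and $v_j$ with $\tilde a_{ij}=u_iv_j$ on every edge. They need not be bounded or periodic. Direct multiplication gives
$$(T^l)_{jj'}=v_j(\tilde T^l)_{jj'}v_{j'}^{-1},\qquad (T^lB)_{ji}=v_j(\tilde T^l\tilde A^{\mathrm T})_{ji}\,u_i. \tag{5.2}$$

**Lemma 5.2.** *We have $\|\tilde T\|\le1-1/(3k)$. Consequently $\tilde a_{ij}\le\sqrt2$, and $G=(\tilde A^{\mathrm T}\tilde A)^{-1}$ exists and satisfies $\|G\|\le3k$.*

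**Proof.** By (5.2) and Lemma 5.1,
$$\|\tilde T^{kl}e_j\|^2=(T^{2kl})_{jj}\le(2/3)^{2l}$$
for all $l$. Thus the spectral measure of every $e_j$ with respect to the symmetric operator $\tilde T$ is supported in $|t|\le(2/3)^{1/k}\le1-1/(3k)$. The vectors $e_j$ span a dense subspace. □

Define
$$y_j=\tilde AGe_j,\qquad P=\tilde AG\tilde A^{\mathrm T},\qquad Q=I-P,\qquad L=\sum_{l\ge0}T^lB.$$
Then $P$ and $Q$ are orthogonal projections, $\tilde A^{\mathrm T}y_j=e_j$, and $\langle y_j,y_{j'}\rangle=G_{jj'}$. The series for $L$ converges in norm by Lemma 5.1. So $L$ is periodic and its rows are square summable. By (5.2), $L_{ji}=v_ju_i\,y_j(i)$.

For an edge $\{i,j\}$, put $r_{ij}=\tilde a_{ij}y_j(i)=L_{ji}$. The *branch* $\mathcal B_{ji}$ is the component containing $i$ after this edge is deleted. Let $y_{ji}$ be the restriction of $y_j$ to the rows in $\mathcal B_{ji}$, extended by zero.

**Lemma 5.3.** (a) *We have $Py_{ji}=r_{ij}y_j$ and $\|y_{ji}\|^2=r_{ij}G_{jj}$. Also $r_{ij}\ge0$, $\sum_ir_{ij}=1$ and $\sum_jr_{ij}\le1$.*

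(b) *Let $j\ne j'$ be columns of row $i$, and let $\mathcal H$ be the component containing $j'$ after $\{i,j'\}$ is deleted. For every row $i'\in\mathcal H$,*
$$(1-r_{ij'})L_{ji'}=-r_{ij}L_{j'i'}. \tag{5.3}$$

**Proof.** (a) Every column other than $j$ has all its rows in a single branch at $j$. Hence $\tilde A^{\mathrm T}y_{ji}=r_{ij}e_j$. This gives $Py_{ji}=r_{ij}y_j$ and $\|y_{ji}\|^2=\langle y_{ji},y_j\rangle=r_{ij}G_{jj}$. The two sums equal $(\tilde A^{\mathrm T}y_j)_j=1$ and $P_{ii}\le1$, respectively.

(b) Let $\tilde A_{\mathcal H}$ be the submatrix on the rows and columns of $\mathcal H$. Each row of $\mathcal H$ has all its columns in $\mathcal H$. So the restrictions of $y_j$ and $y_{j'}$ to $\mathcal H$ lie in the range of $\tilde A_{\mathcal H}$. Their images under $\tilde A_{\mathcal H}^{\mathrm T}$ are $-\tilde a_{ij'}y_j(i)e_{j'}$ and $(1-r_{ij'})e_{j'}$.

Since $\tilde A_{\mathcal H}^{\mathrm T}$ is injective on that range,
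$$(1-r_{ij'})\,y_j(i')=-\tilde a_{ij'}\,y_j(i)\,y_{j'}(i').$$
Multiplying by $v_ju_{i'}$ gives (5.3). □

### 5.2. Many columns depend on several rows

For each column $j$ of $\Gamma$, choose a row $i(j)$ maximizing $r_{ij}$, and lift this choice to the tree. Put $r_j=r_{i(j),j}$, so that $r_j\ge1/4$. Fix $\delta=10^{-5}$. Call $j$ *decided* if $r_j>1-\delta$, and *undecided* otherwise.

If nearly all columns were decided, the method would resemble Jacobi's. The next lemma excludes this.

**Lemma 5.4.** *If $p\le\delta n$, at least $\delta n$ columns of $\Gamma$ are undecided.*

**Proof.** Put
$$E_j=\sum_{i'\in\mathcal B_{j,i(j)}}L_{ji'}^2.$$
These numbers are positive, finite and periodic.

Suppose that $j$ is decided and that $i=i(j)$ is not a pin. We then say that $j$ *owns* row $i$. Let $j'$ and $j''$ be the other columns of this row. By Lemma 5.3(a), $r_{ij'},r_{ij''}<\delta$, so neither $i(j')$ nor $i(j'')$ equals $i$. The branches defining $E_{j'}$ and $E_{j''}$ are therefore disjoint subsets of $\mathcal B_{ji}$. By (5.3),
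$$E_j\ge(1-\delta)^2(E_{j'}+E_{j''}). \tag{5.4}$$

Assume that the lemma fails. A row has at most one owner, so all but at most $2\delta n$ rows of $A_0$ are owned. Choose $\vartheta>0$ so that $\varphi_j=E_j/(E_j+\vartheta)$ has mean $1/2$ over the columns of $\Gamma$, and put $\psi_j=\varphi_j-1/2$.

As a function of $\log E_j$, the number $\varphi_j$ is increasing with slope at most $1/4$. So (5.4) gives $\varphi_{j'},\varphi_{j''}\le\varphi_j+\delta$ on each owned row. Furthermore,
$$\sum_{\text{owned rows}}(2\varphi_j-\varphi_{j'}-\varphi_{j''})=3\sum_{\text{owners}}\varphi_j-\sum_{\text{owned rows}}(A_0\varphi)_i\le6\delta n,$$
because $\sum_i(A_0\varphi)_i=3\sum_j\varphi_j$ and each unowned row contributes at most $3$. Using $|t|\le t+2\delta$ for $t\ge-\delta$, we obtain
$$\sum_{\text{owned rows}}\bigl(|\varphi_j-\varphi_{j'}|+|\varphi_j-\varphi_{j''}|\bigr)\le10\delta n. \tag{5.5}$$

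Let $\Delta_i$ be the sum of the three squared differences of $\varphi$ in row $i$ of $A_0$. For an owned row, $\Delta_i$ is at most twice the corresponding term of (5.5). For any other row, $\Delta_i\le2$. By Definition 5.1,
$$\|\psi\|^2\le9\|\psi\|^2-\|A_0\psi\|^2=\sum_i\Delta_i\le24\delta n. \tag{5.6}$$

On the other hand, every owned row contains a column with $|\psi_j|\ge1/20$. Otherwise its three values $E/\vartheta$ would lie in $(9/11,11/9)$, contrary to (5.4). Each column occurs in three rows of $A_0$, so $\|\psi\|^2\ge(1-2\delta)n/1200$. This contradicts (5.6). □

### 5.3. A dimension count

Each undecided column produces a vector in the range of $Q$. That range has only $p$ dimensions per period, so these vectors must be strongly correlated. We measure the correlation by a form of the Welch bound [17].

Put $z_j=Qy_{j,i(j)}=y_{j,i(j)}-r_jy_j$.

**Lemma 5.5.** (a) *For undecided $j$, we have $\|z_j\|^2\ge\delta G_{jj}/2$ and $z_j(i(j))\ge\delta/(2\sqrt2)$.*

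(b) *For all columns $j,j'$ of the tree, $|\langle z_j,z_{j'}\rangle|\le|G_{jj'}|$.*

(c) *The periodic operator $Z$, defined by $Ze_j=z_j$ for undecided $j$ and $Ze_j=0$ otherwise, is bounded.*

**Proof.** (a) By Lemma 5.3(a),
$$\|z_j\|^2=r_j(1-r_j)G_{jj},\qquad z_j(i(j))=r_j(1-r_j)/\tilde a_{i(j),j}.$$
For undecided $j$, we have $r_j(1-r_j)\ge\delta/2$.

(b) The case $j=j'$ follows from the first formula. Let $j\ne j'$. One of the vectors $y_{j,i(j)}$ and $y_j-y_{j,i(j)}$ vanishes on the branch at $j$ containing $j'$. Call it $t$. Then $z_j=\pm Qt$, and $Pt=\alpha y_j$ with $\alpha\in[0,1]$. Define $t'$ and $\alpha'$ by exchanging $j$ and $j'$.

Every row lies in the branch at $j$ containing $j'$, or in the branch at $j'$ containing $j$. Hence $\langle t,t'\rangle=0$, and
$$\langle Qt,Qt'\rangle=-\langle Pt,Pt'\rangle=-\alpha\alpha'G_{jj'}.$$

(c) It suffices to bound the matrix with columns $y_{j,i(j)}$. This matrix arises from $\tilde AG=\sum_l\tilde A\tilde T^l$ by deleting the elements $(i,j)$ with $i\notin\mathcal B_{j,i(j)}$. We claim that, for a matrix $X$ whose elements vanish at distances greater than $R$, the result of this deletion has norm at most $(R+2)\|X\|$.

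Root the tree, and let $h(j)$ be the endpoint of $\{j,i(j)\}$ farther from the root. The branch $\mathcal B_{j,i(j)}$ is either the subtree rooted at $h(j)$ or its complement. For each $d=0,\dots,R$, retain the elements of $X$ for which the $d$th ancestor of $i$ is $h(j)$. This gives a direct sum of submatrices of $X$, which has norm at most $\|X\|$. Summing over $d$ and then complementing the appropriate columns proves the claim.

Apply the claim to $X=\tilde A\tilde T^l$ with $R=2l+1$. The resulting series converges by Lemma 5.2. □

**Theorem 5.1.** *There is an absolute constant $c_1>0$ such that, for every pinned system and all nonnegative weights, (5.1) implies $kp^2\ge c_1n^2$.*

**Proof.** Take $c_1=\delta^5/144$. We may assume $p\le\delta n$, since otherwise the claim is immediate.

For a bounded periodic operator $X$ on the row space or the column space, let $\tau(X)$ be the sum of its diagonal elements over one lift of each row or column of $\Gamma$. This is the von Neumann trace. It satisfies $\tau(XY)=\tau(YX)$, because the double sum converges absolutely and can be reindexed by deck transformations. For symmetric $X$ and $Y$, the Cauchy–Schwarz inequality gives $\tau(XY)^2\le\tau(X^2)\tau(Y^2)$. In particular,
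$$\tau(Q)=(n+p)-\tau(G\tilde A^{\mathrm T}\tilde A)=p.$$

Let $\mathcal U$ contain one lift of each undecided column, and put $W=\sum_{j\in\mathcal U}\|z_j\|^2$. Since $QZ=Z$, we have $W=\tau(QZZ^{\mathrm T})$. Lemmas 5.2 and 5.5 give
$$W^2\le p\,\tau\bigl((Z^{\mathrm T}Z)^2\bigr)\le p\sum_{j\in\mathcal U}(G^2)_{jj}\le3kp\sum_{j\in\mathcal U}G_{jj}\le\frac{6kp}{\delta}\,W.$$
Thus $W\le6kp/\delta$.

Each row of $\Gamma$ equals $i(j)$ for at most three columns $j$. By Lemmas 5.4 and 5.5(a),
$$\frac{\delta^2n}{2\sqrt2}\le\sum_{j\in\mathcal U}\langle z_j,Qe_{i(j)}\rangle\le W^{1/2}\Bigl(\sum_{j\in\mathcal U}Q_{i(j),i(j)}\Bigr)^{1/2}\le(3pW)^{1/2}.$$
Combining the two estimates gives $\delta^4n^2/8\le18kp^2/\delta$. □

### 5.4. Choosing the pins

It remains to make $\kappa$ of order $n/p$. We use two published results.

- **McKay [15].** For cubic graphs whose girth tends to infinity, the empirical eigenvalue distribution converges weakly to the density $3\sqrt{8-t^2}/(2\pi(9-t^2))$ on $|t|\le2\sqrt2$. This density is at most $3/(4\pi)$.
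- **Cohen, Nelson and Woodruff [8, Section 4], extending [1].** There is an absolute constant $C_0$ with the following property. If $\|X\|\le1$ and $\|X\|_F^2\le q$ with $q\ge1$, then some nonnegative diagonal matrix $D$, with at most $C_0q$ nonzero elements, satisfies $\|X^{\mathrm T}(D-I)X\|\le1/4$.

**Lemma 5.6.** *Let $0<\epsilon\le1/2$. If the graph of $A_0$ has sufficiently large girth, some set of $p\le C_0\epsilon n$ pins gives $A^{\mathrm T}A\succeq\frac12\epsilon^2I$.*

**Proof.** Put $R=\epsilon(A_0^{\mathrm T}A_0+\epsilon^2I)^{-1/2}$. The eigenvalues of the graph of $A_0$ are plus and minus the singular values of $A_0$. Since $\int_{\mathbb R}\epsilon^2/(t^2+\epsilon^2)\,dt=\pi\epsilon$, McKay's theorem gives $\|R\|_F^2\le\epsilon n$ for large girth. We may also assume $\epsilon n\ge1$.

Apply the second result to the $n\times2n$ matrix $X=2^{-1/2}[\,R,\ \epsilon I\,]$, with $q=\epsilon n$. The two diagonal blocks of its conclusion give
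$$R(D-I)R\succeq-\tfrac12I,\qquad \epsilon^2D\preceq(\tfrac12+\epsilon^2)I\preceq I.$$
Pin the columns in the support of $D$. Then
$$A^{\mathrm T}A\succeq A_0^{\mathrm T}A_0+\epsilon^2D\succeq\tfrac12(A_0^{\mathrm T}A_0+\epsilon^2I).\qquad\square$$

**Theorem 5.2.** *There is an absolute constant $c_2>0$ such that, for every $\kappa_0\ge10$, some 0–1 matrix of full column rank has the following properties after its rows are normalized.*

(a) *It has at most three nonzero elements per row and four per column, and $\kappa\le\kappa_0$.*

(b) *Algorithm 1.1 has $N\ge c_2\kappa_0^2$ for all fixed nonnegative weights and all $\lambda>0$.*

(c) *CAV with $\lambda=1$ has $N\le3\kappa_0^2$.*

**Proof.** Apply Lemma 5.6 with $\epsilon=5/\kappa_0$, taking the girth greater than $128\kappa_0^2$. After row normalization, $\sigma^2\ge\epsilon^2/6$ and $\|A\|\le2$. Hence $\kappa\le\sqrt{24}/\epsilon\le\kappa_0$, which proves (a).

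If $N\le\kappa_0^2$, then Theorem 5.1 applies with $k=N$ and gives $N\ge c_1\kappa_0^2/(5C_0)^2$. This proves (b).

Proposition 2.1(b) gives $\|T\|\le1-1/(4\kappa_0^2)$ for CAV, which proves (c). □

## 6. Conclusions

Weights that do not factor into row and column parts can change the order of convergence of simultaneous orthogonal projections. At every fixed size they reduce the iteration count from order $\kappa^2$ to order $\kappa$, whatever the sparsity pattern. Over sparse systems of unrestricted size, they cannot improve the worst-case order of CAV, even when they are computed from the entire matrix.

These results are theoretical, and we have not tested the weights on reconstruction problems. The constant in Theorem 3.1 is not explicit. Theorem 5.2 has a very small constant and uses matrices of exponential size. It bounds the Euclidean error after finitely many iterations, and does not bound the spectral radius.

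Three questions remain open. Can a convergence factor $1-1/(\kappa\,\mathrm{poly}(m,n))$ always be attained? Does the quadratic lower bound hold at bounded sparsity for matrices of size polynomial in $\kappa$? Does it survive if negative weights are allowed?
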